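\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{example}{Example}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On total variation separation between Gaussians and
Markov random fields: A chordal dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian distribution whose graph has an edge outside $G$ lies at a positive KL divergence $K$ from the Gaussian graphical model on $G$. We ask whether $K$ also measures its total variation distance from the set of \emph{all} Markov random fields on $G$. The answer is yes exactly when $G$ is chordal. For chordal graphs, and for all directed acyclic graphs, the distance is of order $\min\{1,\sqrt K\}$ with universal constants. It is also at least $1-O(\sqrt{\log K/K})$, and this rate is optimal. For every non-chordal graph, we construct Gaussians with a single edge outside $G$ that are almost singular to the whole Gaussian model, yet factorize exactly over $G$ once an arbitrarily small fraction of their mass is removed. When the clique size is bounded, we show that the worst-case loss is polynomial in the condition number.
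\end{abstract}

\section{Introduction}

The graph used to fit a graphical model is rarely known to be correct, so it is useful to know how much accuracy is lost when edges are left out. Jog and Loh~\cite{JogLoh} studied this loss in KL divergence. They showed that deleting an edge, or a set of edges at one vertex, costs at least a conditional mutual information. For a Gaussian distribution, they deduced a lower bound in terms of the entries of the inverse covariance matrix. Their mutual information bounds hold against every competitor with the prescribed conditional independence, whether or not it is Gaussian.

A large KL divergence, however, may be caused by an event of tiny probability. It does not by itself imply that samples from the wrong model look different from the data. That conclusion requires a lower bound in total variation. Between two Gaussians the distinction hardly matters, but a general Markov random field is free to behave badly on rare events.

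We therefore ask the following question: If a Gaussian distribution is separated in KL divergence from the Gaussian model on a graph $G$, must it be comparably separated in total variation from every Markov random field on $G$? We prove that only two extremes occur. If $G$ is chordal, no field improves on the KL projection by more than a universal factor, whatever the dimension, clique size, or condition number. If $G$ is not chordal, the best Gaussian field can be at distance nearly $1$ while a non-Gaussian field is at distance nearly $0$.

Several earlier results are close to ours. Devroye et al.~\cite{DevEtal} and Arbas et al.~\cite{ArbEtal} determine the total variation distance between two Gaussians up to universal constants. Their estimates yield the order $\min\{1,\sqrt K\}$ when the competitor is Gaussian. For general competitors, Lauritzen~\cite{Lau24} proves that conditional independence is preserved under total variation limits, so the distance we study is positive; this gives no rate. Daskalakis and Pan~\cite{DasPan} bound the Hellinger distance between two Bayesian networks on one graph from above by a sum of local terms, whereas we need local errors to accumulate in a lower bound. In variational inference, Sheng et al.~\cite{SheEtal} show that the best star-structured approximation of a Gaussian in reverse KL divergence is Gaussian. Finally, for discrete variables, non-chordal graphs are known to support Markov distributions that do not factorize~\cite{Mou,GeiEtal}. That phenomenon depends on zero probabilities, while ours persists for smooth positive densities. To our knowledge, neither half of the dichotomy has appeared before.

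Section~\ref{SecSetup} defines the quantities we compare, and Section~\ref{SecMain} states the dichotomy. Section~\ref{SecExt} treats well-conditioned distributions on arbitrary graphs and gives a further counterexample. Section~\ref{SecDisc} lists open questions. The theorems are proved in the appendices.

\medskip
\noindent\textbf{Notation:} We write $TV(q,q')=\frac12\int|q-q'|$, and $\phi$ is the standard normal density. Logarithms are natural. For a vector $x$, the subvector indexed by $C$ is $x_C$, and $x_{<i}=(x_1,\dots,x_{i-1})$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $e_i$ is the $i$th standard basis vector.

\section{Background and problem setup}
\label{SecSetup}

Throughout, the true distribution is $q^*=N(0,\Sigma^*)$ on $\real^p$, with inverse covariance matrix $\Theta^*\succ0$. Its graph has an edge $\{i,j\}$ whenever $i\ne j$ and $\Theta^*(i,j)\neq0$.

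For an undirected graph $G$ on $\{1,\dots,p\}$, let $\cF(G)$ be the set of probability densities of the form
\[
q(x)=\prod_{C}\psi_C(x_C),
\]
where $C$ runs over the cliques of $G$ and each $\psi_C$ is measurable with values in $[0,\infty)$. By the Hammersley--Clifford theorem, $\cF(G)$ contains every positive density that is Markov on $G$; see~\cite{Lau96}. Let $\cN(G)\subseteq\cF(G)$ consist of the Gaussians, with any mean, whose inverse covariance vanishes on the non-edges of $G$. We compare
\[
K_G:=\inf_{q\in\cN(G)}KL(q^*\|q),\qquad
\delta_G^{\cN}:=\inf_{q\in\cN(G)}TV(q^*,q),\qquad
\delta_G:=\inf_{q\in\cF(G)}TV(q^*,q).
\]
The first quantity is the KL separation of~\cite{JogLoh}. The Bretagnolle--Huber inequality $TV\le\sqrt{1-e^{-KL}}$~\cite{BreHub} gives
\begin{equation}
\label{EqnUpper}
\delta_G\le\delta_G^{\cN}\le\sqrt{1-e^{-K_G}},
\end{equation}
and our question is whether these inequalities can be reversed.

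The value of $\delta_G$ is unchanged if the factors are required to be smooth and strictly positive. Indeed, we may truncate each factor to be bounded with compact support, convolve it with a narrow Gaussian kernel, and renormalize. By monotone and dominated convergence, the change in total variation can be made arbitrarily small.

We use the same notation for a directed acyclic graph (DAG), numbered so that the parent sets satisfy $\pa(i)\subseteq\{1,\dots,i-1\}$. Here $\cF(G)$ consists of the products $\prod_i q_i(x_i|x_{\pa(i)})$ of conditional densities, and $\cN(G)$ consists of its Gaussian members. By the chain rule, $KL(q^*\|q)$ is minimized over $\cF(G)$ by the Gaussian density $q^\circ(x)=\prod_i q^*(x_i|x_{\pa(i)})$, and
\begin{equation}
\label{EqnChain}
K_G=\sum_{i=1}^p k_i,\qquad k_i:=I(X_i;X_{<i}\,|\,X_{\pa(i)}),\qquad X\sim q^*.
\end{equation}
An undirected graph is \emph{chordal} if it has no induced cycle of length at least four. A chordal graph can be oriented as a DAG with the same class $\cF(G)$, and this class contains every density with the global Markov property, positive or not~\cite[Ch.~3]{Lau96}. Results for DAGs therefore cover chordal graphs.

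Our two counterexamples use rounding. Given $\ell,R>0$, let $[s]$ be the multiple of $\ell$ nearest to $s$, with ties broken upward. Call $s$ \emph{safe} if its distance from $\ell(\mathbb Z+\frac12)$ exceeds $R$. If $s$ is safe and $|s'-s|\le R$, then $[s']=[s]$. A unimodal density $f$ satisfies $\sum_j f(s+j\ell)\le1/\ell+\max f$, so a normal variable $Z$ with standard deviation $\sigma$ obeys
\begin{equation}
\label{EqnSafe}
\Prob(Z\text{ is not safe})\le2R\left(\frac1\ell+\frac1\sigma\right).
\end{equation}

\section{Main results and consequences}
\label{SecMain}

Our first theorem reverses~\eqref{EqnUpper} for chordal graphs. We have not tried to optimize the numerical constants.

\begin{theorem}
\label{ThmChordal}
Let $G$ be a chordal graph or a DAG, and let $\Theta^*\succ0$ be arbitrary. Then
\begin{equation}
\label{EqnSmall}
\delta_G\ge10^{-4}\sqrt{1-e^{-2K_G}}.
\end{equation}
In particular, $TV(q^*,q^\circ)\le10^4\,\delta_G$. If $K_G\ge2$, then also
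\begin{equation}
\label{EqnLarge}
\delta_G\ge1-16\sqrt{\frac{\log K_G}{K_G}}.
\end{equation}
\end{theorem}

The proof rests on one observation. A competitor's $i$th factor sees only $(X_i,X_{\pa(i)})$, and given these variables, the true standardized innovation at $i$ is still Gaussian with variance $1-e^{-2k_i}$. The $i$th likelihood ratio therefore fluctuates, however the factor is chosen. Martingale inequalities show that these fluctuations cannot cancel.

\medskip
\noindent\textbf{Remark:} The main point is that the constants do not depend on $p$. Replacing one conditional density at a time gives only $TV(q^*,q^\circ)\le(2p+1)\delta_G$. For non-Gaussian targets, no dimension-free factor is possible. For example, $(1-\epsilon)N(0,I)+\epsilon N(\one,I)$ is within $\epsilon$ of a product distribution. Its distance from the product of its own marginals nevertheless tends to $1$ as $p\to\infty$, as the average of the coordinates shows.

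\medskip
\noindent\textbf{Remark:} Both bounds have the optimal order. For~\eqref{EqnSmall}, this follows from~\eqref{EqnUpper}. For~\eqref{EqnLarge}, let $G$ be empty and $\Sigma^*=I+\one\one^T$, so that $K_G=\frac12(p\log2-\log(p+1))$. The distance from $q^*$ to $N(0,I)$ equals the distance from $N(0,p+1)$ to $N(0,1)$. The density of $N(0,1)$ is the larger of these two on $\{s^2\le\log(p+1)\}$, so $1-\delta_G$ is at least a constant multiple of $\sqrt{\log p/p}$.

\medskip
Since $\delta_G$ can only decrease when edges are added, Theorem~\ref{ThmChordal} applies to any chordal supergraph of a given $G$. A complete graph with some edges deleted at one vertex is chordal, so for Gaussian targets each KL bound in~\cite{JogLoh} acquires a total variation counterpart. For instance, if $G$ omits an edge with partial correlation $\rho$, then $\delta_G\ge10^{-4}|\rho|$. The next theorem shows that $K_G$ itself gives no such guarantee on any non-chordal graph.

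\begin{theorem}
\label{ThmCycle}
Let $G$ be an undirected graph that is not chordal, and let $\epsilon\in(0,\frac12)$. There is a constant $C=C(G,\epsilon)$ such that for every $N\ge C$, some Gaussian $q^*$ has the following properties:
\begin{enumerate}
\item[(a)] The graph of $q^*$ has exactly one edge outside $G$, and $\Theta^*$ has condition number at most $CN^2$.
\item[(b)] We have $\delta_G^{\cN}\ge1-\epsilon$ and $K_G\ge\log\frac1{2\epsilon}$.
\item[(c)] Some $q\in\cF(G)$ satisfies $q\le(1+\gamma)q^*$ everywhere, where $\gamma=CN^{-1/2}\log N$. In particular, $\delta_G\le\gamma$ and $KL(q\|q^*)\le\gamma$.
\end{enumerate}
\end{theorem}

On the four-cycle $1,2,3,4$, the distribution is easy to describe. Take independent $X_1,X_3\sim N(0,N^2)$ and $\xi,\xi'\sim N(0,1)$, fix a large constant $\beta$, and put
\[
X_2=X_1+\frac\beta NX_3+\xi,\qquad X_4=X_3+\frac\beta NX_1+\xi'.
\]
With $a=x_2-x_1$ and $b=x_3-x_4$, the chord $\{1,3\}$ enters the log-density through a multiple of $x_1b-x_3a$. The edges $\{2,3\}$ and $\{1,4\}$ can supply any difference $h(x_2,x_3)-h(x_1,x_4)$, which is roughly $\nabla h\cdot(a,b)$. We would thus like $\nabla h$ to be a rotational vector field. No quadratic $h$ comes close to this. A piecewise linear $h$ does, away from the boundaries of its pieces, and the other factors can exclude those boundaries at a small cost in probability.

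Approximating an arbitrary vector field by a gradient off a small set is the idea behind Alberti's Lusin-type theorem~\cite{Alb}. The use of quantization to outperform linear rules in a Gaussian problem goes back to Witsenhausen~\cite{Wit}.

\medskip
\noindent\textbf{Remark:} By part (c), rejecting a fraction at most $\gamma$ of the draws from $q^*$ produces exact draws from a field on $G$. This has a consequence for model selection. If $n\gamma$ is small, any procedure given $n$ samples from $q$ behaves almost as it would on samples from $q^*$. A Gaussian likelihood score will therefore treat $G$ as it treats a badly misspecified graph, although $G$ is correct for $q$ and no test can reliably detect that the data are non-Gaussian.

\medskip
Combining the two theorems with~\eqref{EqnUpper} gives the dichotomy:

\begin{corollary}
For an undirected graph $G$, the following are equivalent:
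\begin{enumerate}
\item[(i)] $G$ is chordal.
\item[(ii)] $\delta_G^{\cN}\le10^4\,\delta_G$ for every Gaussian $q^*$.
\item[(iii)] For some $\epsilon>0$, no Gaussian $q^*$ has both $\delta_G\le\epsilon$ and $\delta_G^{\cN}\ge1-\epsilon$.
\end{enumerate}
\end{corollary}

\section{Extensions and counterexamples}
\label{SecExt}

The distributions in Theorem~\ref{ThmCycle} are ill conditioned. We now show that this is unavoidable when the cliques are small, even if the dimension and the vertex degrees are unbounded. Let $\kappa=\lambda_{\max}(\Theta^*)/\lambda_{\min}(\Theta^*)$, and measure the omitted edges by
\[
\Delta^2:=\sum_{i<j:\ \{i,j\}\notin E(G)}\Theta^*(i,j)^2 .
\]

\begin{theorem}
\label{ThmCond}
Let $\omega\ge2$, and let $G$ be any undirected graph whose cliques have at most $\omega$ vertices. Then
\[
\delta_G\ \ge\ 9^{-\omega-3}\min\left\{1,\frac{\Delta}{\lambda_{\max}(\Theta^*)}\right\}
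\ \ge\ \frac{9^{-\omega-4}}{\kappa}\min\big\{1,\sqrt{K_G}\big\}.
\]
\end{theorem}

\noindent\textbf{Remark:} By Theorem~\ref{ThmCycle}, on no non-chordal graph can $\kappa^{-1}$ be replaced by $\kappa^{-c}$ with $c<\frac14$, even if the constant may depend on the graph. The worst-case loss is thus polynomial in $\kappa$.

\medskip
On a non-chordal graph, a density with zeros can be globally Markov without factorizing. If we admit such competitors and allow large cliques, good conditioning no longer helps. In the next example, the omitted edges even lie in independent components of the true distribution, so that their KL costs add up exactly.

\begin{example}\normalfont
Let $p=2n$ with $n\ge2$, let $\theta=n^{-1/3}$, and consider $n$ independent correlated pairs:
\[
q^*(x,y)\propto\exp\Big(-\frac12\sum_{k}(x_k^2+y_k^2)+\theta\sum_kx_ky_k\Big).
\]
Then $\kappa=\frac{1+\theta}{1-\theta}\to1$. Let $G$ be the complete graph with the $n$ edges $\{x_k,y_k\}$ removed, and let $q'$ be the product of the one-dimensional marginals of $q^*$. The covariances of $q'$ and $q^*$ agree on the diagonal and on $E(G)$. Hence $KL(q^*\|q)=KL(q^*\|q')+KL(q'\|q)$ for all $q\in\cN(G)$, and
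\[
K_G=\frac n2\log\frac1{1-\theta^2}\ge\frac{n^{1/3}}2\to\infty.
\]

Now take $\ell=n^{1/9}$ and $R=\log n$. Let $A$ be the set of $x\in[-R,R]^n$ for which $\sum_jx_j$ is safe, let $s(x)=\sum_jx_j-[\sum_jx_j]$, and define
\[
q(x,y)\propto q^*(x,y)\,e^{-\theta s(x)s(y)}\,\one_A(x)\one_A(y).
\]
For $x\in A$ and any $k$, we have $[\sum_jx_j]=[\sum_{j\ne k}x_j]$, so $s(x)$ equals $x_k$ plus a function of the other coordinates. The same holds for $y$. The term $\theta x_ky_k$ therefore cancels, and $X_k$ and $Y_k$ are conditionally independent under $q$ given all other variables. These are the only separations in $G$, so $q$ is globally Markov on $G$.

Finally, $|\theta s(x)s(y)|\le n^{-1/9}$, and $q^*(A\times A)\to1$ by~\eqref{EqnSafe} and a Gaussian tail bound. Hence $TV(q^*,q)\to0$, although $G$ omits every edge of the true graph.
\end{example}

\section{Discussion}
\label{SecDisc}

We have determined the graphs on which the KL separation of a Gaussian distribution controls its total variation distance from all Markov random fields. On chordal graphs and DAGs, the sum of conditional mutual informations~\eqref{EqnChain} determines that distance up to a universal factor. On every other undirected graph, an arbitrarily large KL separation can be erased by removing an arbitrarily small amount of probability.

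Three quantitative questions remain open. We do not know the best constant in Theorem~\ref{ThmChordal}. We have located the optimal exponent of $\kappa$ in Theorem~\ref{ThmCond} only within $[\frac14,1]$. We also do not know whether that theorem needs any dependence on the clique size, since the density in Section~\ref{SecExt} is only shown to be Markov and is not claimed to factorize.

\appendices

\section{Proof of Theorem~\ref{ThmChordal}}

It suffices to treat DAGs. Fix $q=\prod_iq_i(x_i|x_{\pa(i)})$, and write $\delta=TV(q^*,q)$ and $K=K_G$. We may assume $K>0$. All probabilities refer to $X\sim q^*$. Define
\[
r_i:=\frac{q_i(X_i|X_{\pa(i)})}{q^*(X_i|X_{<i})},\qquad L_n:=\prod_{i\le n}r_i,\qquad L_0:=1.
\]
Then $(L_n)$ is a nonnegative martingale with $L_p=q(X)/q^*(X)$, so
\begin{equation}
\label{EqnL}
\E|L_p-1|=2\delta,\qquad\E(1-L_p)_+=\delta,\qquad\E\min\{1,L_p\}=1-\delta.
\end{equation}

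Let $s_i^2=\operatorname{Var}(X_i|X_{<i})$ and $m_i=\E[X_i|X_{\pa(i)}]$. Write
\[
X_i=m_i+s_i(\eta_i+\xi_i),\qquad\text{where }\ s_i\xi_i=X_i-\E[X_i|X_{<i}].
\]
The variables $X_{\pa(i)}$, $\eta_i$, and $\xi_i$ are jointly Gaussian and uncorrelated, hence independent. We have $\xi_i\sim N(0,1)$ and $k_i=\frac12\log(1+\operatorname{Var}\eta_i)$, so $\operatorname{Var}\eta_i=e^{2k_i}-1$. Consequently, given $(X_i,X_{\pa(i)})$, the variable $\xi_i$ is Gaussian with variance
\[
\tau_i^2:=1-e^{-2k_i}.
\]
We first prove two anticoncentration estimates, valid for every choice of $q_i$.

\begin{lemma}
\label{LemRatio}
If $k_i>0$ and $0<t\le\frac12$, then $\Prob(|r_i-1|\le t\tau_i)\le3\sqrt t$.
\end{lemma}

\begin{IEEEproof}
Since $q^*(X_i|X_{<i})=\phi(\xi_i)/s_i$, we have $r_i=Ye^{\xi_i^2/2}$, where $Y\ge0$ is a function of $(X_i,X_{\pa(i)})$. If $|r_i-1|\le t\tau_i$, then $Y>0$, and $\xi_i^2/2$ lies in an interval $J$, determined by $Y$, of length
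\[
\log\frac{1+t\tau_i}{1-t\tau_i}\le2.2\,t\tau_i .
\]
The set $\{z:|z|\ge\sqrt t,\ z^2/2\in J\}$ has Lebesgue measure at most $4.4\sqrt t\,\tau_i$. The conditional density of $\xi_i$ given $(X_i,X_{\pa(i)})$ is at most $0.4/\tau_i$, so $\xi_i$ lies in this set with probability at most $1.76\sqrt t$. Adding $\Prob(|\xi_i|<\sqrt t)\le0.8\sqrt t$ proves the claim.
\end{IEEEproof}

\begin{lemma}
\label{LemAff}
Let $b_i:=-\log\E[\sqrt{r_i}\,|X_{<i}]\in[0,\infty)$. If $k_i>0$ and $t>0$, then $\Prob(b_i\le tk_i)\le5\sqrt t$.
\end{lemma}

\begin{IEEEproof}
We may assume $t\le\frac14$. Condition on $X_{\pa(i)}$, which fixes the density $f(y)=s_iq_i(m_i+s_iy\,|X_{\pa(i)})$. Then $e^{-b_i}=\alpha(\eta_i)$, where
\[
\alpha(\eta):=\int\sqrt{f(y)\phi(y-\eta)}\,dy .
\]
We claim that for every $u>0$, the set $E_u=\{\eta:\alpha(\eta)\ge e^{-u}\}$ has Lebesgue measure
\begin{equation}
\label{EqnLevel}
|E_u|\le15\sqrt u\,e^{2u}.
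\end{equation}
Young's convolution inequality gives $\int\alpha^2\le(\int\sqrt\phi)^2=\sqrt{8\pi}$. Thus $|E_u|\le\sqrt{8\pi}\,e^{2u}$, which implies~\eqref{EqnLevel} for $u\ge\frac18$.

Now let $u<\frac18$ and $\eta,\eta'\in E_u$. Both $\sqrt{\phi(\cdot-\eta)}$ and $\sqrt{\phi(\cdot-\eta')}$ lie within $\sqrt{2u}$ of $\sqrt f$ in $L^2$. Their inner product is $e^{-(\eta-\eta')^2/8}$, so the triangle inequality gives $1-e^{-(\eta-\eta')^2/8}\le4u$. Hence $(\eta-\eta')^2\le-8\log(1-4u)\le64u$, and $|E_u|\le8\sqrt u$. This proves~\eqref{EqnLevel}.

Finally, $\eta_i$ is independent of $X_{\pa(i)}$ and has variance $e^{2k_i}-1\ge2k_ie^{k_i}$. Using~\eqref{EqnLevel} with $u=tk_i$ and $t\le\frac14$, we obtain
\[
\Prob(b_i\le tk_i)\le\frac{15\sqrt{tk_i}\,e^{k_i/2}}{\sqrt{4\pi k_ie^{k_i}}}\le5\sqrt t .
\]
\end{IEEEproof}

We now prove~\eqref{EqnSmall}, for which we may assume $\delta\le\frac18$. Let $T=\sum_i\tau_i^2$ and $t=\frac1{144}$. By Lemma~\ref{LemRatio}, the sum of $\tau_i^2$ over the indices with $|r_i-1|\le t\tau_i$ has mean at most $T/4$. By Markov's inequality, that sum is at most $T/2$ with probability at least $\frac12$. On this event,
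\[
\sum_i(r_i-1)^2\ge t^2T/2 .
\]
Doob's maximal inequality for the submartingale $(1-L_n)_+$, together with~\eqref{EqnL}, gives $\Prob(\min_nL_n\le\frac12)\le2\delta\le\frac14$. Therefore, with probability at least $\frac14$,
\[
S^2:=\sum_i(L_i-L_{i-1})^2=\sum_iL_{i-1}^2(r_i-1)^2\ge t^2T/8 .
\]
Burkholder's weak-type inequality~\cite[Theorem~3.1]{Bur} states that a martingale $(M_n)_{n\le p}$ with $M_0=0$ and square function $S$ satisfies $y\,\Prob(S\ge y)\le3\,\E|M_p|$ for all $y>0$. Applying it to $M_n=L_n-1$ yields
\[
\tfrac14\,t\sqrt{T/8}\le6\delta,\qquad\text{so}\qquad\delta\ge10^{-4}\sqrt T .
\]
Since $k\mapsto1-e^{-2k}$ is subadditive, $T\ge1-e^{-2K}$, and~\eqref{EqnSmall} follows. The statement about $q^\circ$ then follows from $TV(q^*,q^\circ)\le\sqrt{1-e^{-K}}$.

For~\eqref{EqnLarge}, we combine Lemma~\ref{LemAff} with the standard Hellinger martingale (see, e.g., \cite{KabEtal}). Let $B=\sum_ib_i$. Each $\sqrt{r_i}\,e^{b_i}$ has conditional mean $1$ given $X_{<i}$, so $\E[\sqrt{L_p}\,e^B]=1$. Since $\min\{1,L_p\}\le\sqrt{L_p}$, equation~\eqref{EqnL} gives
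\[
1-\delta\le\Prob(B\le\log K)+\E\big[\sqrt{L_p}\,\one\{B>\log K\}\big]\le\Prob(B\le\log K)+\frac1K .
\]
Set $t=2\log K/K$. If $B\le tK/2$, then the sum of $k_i$ over the indices with $b_i\le tk_i$ is at least $K/2$. By Lemma~\ref{LemAff} and Markov's inequality, this has probability at most $10\sqrt t$. For $K\ge2$, we conclude that
\[
1-\delta\le10\sqrt{\frac{2\log K}K}+\frac1K\le16\sqrt{\frac{\log K}K}.
\]

\section{Proof of Theorem~\ref{ThmCycle}}

Number the vertices so that $1,2,\dots,m$ is an induced cycle, where $m\ge4$. Put $\beta=(2/\epsilon)^4$, and assume $N\ge\beta\sqrt{1+\beta^2}$. Implied constants below depend only on $G$ and $\epsilon$. Define the linear forms
\[
u=\frac{x_1}N,\quad v=\frac{x_3}N,\quad a=x_2-x_1,\quad d_i=x_i-x_{i+1}\ \ (3\le i<m),\quad b=\sum_{i=3}^{m-1}d_i=x_3-x_m .
\]
Let $q^*\propto e^{-Q/2}$, where
\begin{equation}
\label{EqnQ}
Q(x):=u^2+v^2+(a-\beta v)^2+(b+\beta u)^2+(m-3)\sum_{i=3}^{m-1}\Big(d_i-\frac b{m-3}\Big)^2+\sum_{i>m}x_i^2 .
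\end{equation}
When the squares are expanded, the terms in $b^2$ cancel, leaving
\begin{equation}
\label{EqnSplit}
Q=Q_1+\frac{2\beta}N(x_1b-x_3a),\qquad
Q_1:=(1+\beta^2)(u^2+v^2)+a^2+(m-3)\sum_{i=3}^{m-1}d_i^2+\sum_{i>m}x_i^2 .
\end{equation}
Each term of $Q_1$ involves a single vertex or a single edge of $G$.

\medskip
\noindent\emph{Part (a).} We have $x_1b-x_3a=2x_1x_3-x_1x_m-x_2x_3$, so the only edge of $q^*$ outside $G$ is $\{1,3\}$. In the coordinates $y=(u,v,a,d_3,\dots,d_{m-1},x_{m+1},\dots,x_p)$, the form~\eqref{EqnQ} is positive definite and does not depend on $N$. The map $x\mapsto y$ has norm $O(1)$, and its inverse has norm $O(N)$. The condition number of $\Theta^*$ is therefore $O(N^2)$.

\medskip
\noindent\emph{Part (b).} Let $q\in\cN(G)$ have inverse covariance $\Theta$, and write $\Theta[z]=z^T\Theta z$. Consider the four vectors
\[
z_\pm=N(e_1+e_2)\pm\beta\sum_{i=3}^m\frac{m-i}{m-3}\,e_i,\qquad
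w_\pm=N\sum_{i=3}^me_i\mp\beta e_2 .
\]
Because the cycle is induced, the only edges between $\{1,2\}$ and $\{3,\dots,m\}$ are $\{2,3\}$ and $\{1,m\}$. It follows that
\[
\Theta[z_+]-\Theta[z_-]=4\beta N\,\Theta(2,3)=\Theta[w_-]-\Theta[w_+],
\]
and hence
\begin{equation}
\label{EqnIdentity}
\Theta[z_+]+\Theta[w_+]=\Theta[z_-]+\Theta[w_-].
\end{equation}
On the other hand, $(u,v,a,b)$ equals $(1,\pm\beta/N,0,\pm\beta)$ at $z_\pm$ and $(0,1,\mp\beta,0)$ at $w_\pm$. The last two sums in~\eqref{EqnQ} vanish at all four vectors. Thus
\[
Q(z_+)+Q(w_+)\ge8\beta^2,\qquad Q(z_-)+Q(w_-)=2+\frac{\beta^2(1+\beta^2)}{N^2}\le3 .
\]
Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\Sigma^*\Theta$, so that $\mu_-Q(z)\le\Theta[z]\le\mu_+Q(z)$ for all $z$. By~\eqref{EqnIdentity}, we have $8\beta^2\mu_-\le3\mu_+$. Hence $\mu_+\ge\beta$ or $\mu_-\le1/\beta$.

Diagonalizing $\Theta$ and $\Theta^*$ simultaneously, we find a linear functional whose standard deviations under $q$ and $q^*$ differ by a factor $r\ge\sqrt\beta$. Take the interval centered at the mean of the narrower law, with half-length $\sqrt r$ times its standard deviation. This interval has probability at least $1-1/r$ under the narrower law and at most $r^{-1/2}$ under the wider one. Therefore
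\[
TV(q^*,q)\ge1-2\beta^{-1/4}=1-\epsilon .
\]
Inequality~\eqref{EqnUpper} now gives $e^{-K_G}\le1-(1-\epsilon)^2\le2\epsilon$.

\medskip
\noindent\emph{Part (c).} Use the rounding of Section~\ref{SecSetup} with $\ell=\sqrt N$ and $R=\log N$. Let
\[
A:=\Big\{x:\ x_1\text{ and }x_3\text{ are safe},\ \ |a|\le R,\ \ |d_i|\le\frac R{m-3}\text{ for }3\le i<m\Big\}.
\]
The indicator $\one_A$ is a product of vertex and edge functions. Under $q^*$, the variables $X_1$ and $X_3$ have standard deviation $N$, while $a$ and the $d_i$ are centered Gaussians whose variances do not depend on $N$. By~\eqref{EqnSafe} and a Gaussian tail bound,
\begin{equation}
\label{EqnMass}
q^*(A)=1-O(N^{-1/2}\log N).
\end{equation}
Define $h(s,t):=[s]\,t-[t]\,s$ and
\[
\widetilde Q:=Q_1+\frac{2\beta}N\big(h(x_2,x_3)-h(x_1,x_m)\big).
\]
Since $\{2,3\}$ and $\{1,m\}$ are edges, $\one_Ae^{-\widetilde Q/2}$ factorizes over $G$.

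On $A$, we have $|a|,|b|\le R$, so $[x_2]=[x_1]$ and $[x_m]=[x_3]$. Consequently,
\[
h(x_2,x_3)-h(x_1,x_m)=[x_1]\,b-[x_3]\,a\qquad\text{on }A.
\]
Comparing with~\eqref{EqnSplit} and using $|s-[s]|\le\ell/2$, we get
\[
\tfrac12|Q-\widetilde Q|=\frac\beta N\big|(x_1-[x_1])\,b-(x_3-[x_3])\,a\big|\le\frac{\beta\ell R}N\qquad\text{on }A .
\]
We may therefore normalize $\one_Ae^{-\widetilde Q/2}$ to a density $q\in\cF(G)$. By~\eqref{EqnMass},
\[
\frac{q(x)}{q^*(x)}\le\frac{e^{2\beta\ell R/N}}{q^*(A)}=1+O(N^{-1/2}\log N)\qquad\text{for all }x.
\]
Finally, $q\le(1+\gamma)q^*$ implies $TV(q^*,q)=\int(q-q^*)_+\le\gamma$ and $KL(q\|q^*)\le\log(1+\gamma)\le\gamma$.

\section{Proof of Theorem~\ref{ThmCond}}

We use two standard inequalities~\cite[Ch.~9]{ODo}. The Paley--Zygmund inequality gives $\Prob(Y\ge\frac14\E Y)\ge\frac9{16}(\E Y)^2/\E Y^2$ for $Y\ge0$. Bonami's lemma states that a polynomial $g$ of degree at most $\omega$ in independent uniform signs satisfies $\E g^4\le9^\omega(\E g^2)^2$.

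Assume $\Delta>0$, since otherwise there is nothing to prove. Fix $q=\prod_C\psi_C\in\cF(G)$, and let $\sigma^2=1/\lambda_{\max}(\Theta^*)$. We realize $X\sim q^*$ as
\[
X_i=W_i+\sigma\varepsilon_i\xi_i,
\]
where $W\sim N(0,\Sigma^*-\sigma^2I)$, $\xi\sim N(0,I)$, and the uniform sign vector $\varepsilon$ are independent. Put
\[
g:=\log\frac{q(X)}{q^*(X)}\in[-\infty,\infty),\qquad
Y:=\sum_{i<j:\ \{i,j\}\notin E(G)}\Theta^*(i,j)^2\xi_i^2\xi_j^2 .
\]
We claim that
\begin{equation}
\label{EqnCube}
\Prob\big(|g|\ge\tfrac12\sigma^2\sqrt Y\ \big|\ W,\xi\big)\ge\tfrac9{16}\,9^{-\omega}.
\end{equation}
Fix $W$ and $\xi$. If some $\psi_C(X_C)$ vanishes for some choice of signs, then $|g|=\infty$ with probability at least $2^{-\omega}$, and~\eqref{EqnCube} holds. Otherwise,
\[
g=\sum_C\log\psi_C(X_C)+\tfrac12X^T\Theta^*X+\text{const}
\]
is a multilinear polynomial in $\varepsilon$ of degree at most $\omega$. If $\{i,j\}$ is a non-edge, then no clique contains both vertices, so the coefficient of $\varepsilon_i\varepsilon_j$ is exactly $\sigma^2\Theta^*(i,j)\xi_i\xi_j$. Parseval's identity gives $\E[g^2|W,\xi]\ge\sigma^4Y$. The Paley--Zygmund inequality for $g^2$ and Bonami's lemma now yield~\eqref{EqnCube}.

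Next, $\E Y=\Delta^2$, and $\E Y^2\le9\Delta^4$ by Minkowski's inequality. Hence $\Prob(Y\ge\Delta^2/4)\ge\frac1{16}$, and
\[
\Prob\big(|g|\ge\sigma^2\Delta/4\big)\ge\tfrac9{256}\,9^{-\omega}.
\]
Since $|e^g-1|\ge\frac12\min\{1,|g|\}$, we obtain
\[
TV(q^*,q)=\tfrac12\E|e^g-1|\ge\tfrac9{4096}\,9^{-\omega}\min\{1,\sigma^2\Delta\}\ge9^{-\omega-3}\min\{1,\sigma^2\Delta\}.
\]
This proves the first inequality of the theorem.

For the second, write $\lambda=\lambda_{\min}(\Theta^*)$ and suppose that $\Delta\le\lambda/3$. Let $\Theta$ be obtained from $\Theta^*$ by setting the entries on non-edges to zero. The eigenvalues $1-\nu_k$ of $\Sigma^*\Theta$ satisfy $\sum_k\nu_k^2\le2\Delta^2/\lambda^2<\frac14$. Thus $\Theta\succ0$, and
\[
K_G\le\frac12\sum_k\big(-\nu_k-\log(1-\nu_k)\big)\le\frac12\sum_k\nu_k^2\le\frac{\Delta^2}{\lambda^2}.
\]
Whether or not $\Delta\le\lambda/3$, we therefore have $\Delta/\lambda\ge\frac13\min\{1,\sqrt{K_G}\}$. Dividing by $\kappa$ gives the second inequality.

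\end{document}
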